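\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{One convex hole per cell realizes every planar elastic tensor up to scale,
with applications to the optimization of auxetic materials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A construction is given which produces any prescribed anisotropy, in plane linear
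elasticity, with a single convex hole per periodicity cell.
For every base material and every lattice, each positive definite elastic tensor,
multiplied by any sufficiently small positive factor, is exactly the homogenized
tensor of the plane perforated by the translates of one convex dodecagon.
A convex hexagon is enough if the lattice may be chosen too.
The proof combines a thin-wall limit with a decomposition of quadratic forms into
four squares and a fixed point argument.
The result is then applied to the minimization of the largest Poisson ratio over a
prescribed set of directions.
The infimum is computed, and it is the same for one convex hole as for arbitrary
microstructures.
In the opposite direction, central symmetry is shown to be an obstruction.
If the single hole (a Lipschitz Jordan domain, not necessarily convex) has a centre of
symmetry, then the largest Poisson ratio over three or more equally spaced directions
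exceeds $-1$ by a margin which depends only on the base material.
For an isotropic base material, symmetric holes approaching the value $-1/3$ are
exhibited.
\end{abstract}

Keywords: homogenization, realizability of elastic tensors, optimization of
microstructures, porous materials, auxetic materials, Airy stress function

\section{Introduction}

We determine, up to a scalar factor, the elastic tensors which can be obtained by
removing from a homogeneous plane body the lattice translates of one hole.
We also prove a lower bound on the largest Poisson ratio when that hole has a centre
of symmetry.

Both questions come from the work of Barbarosie, Lopes and Toader \cite{BLT}, who
minimize the largest of several directional Poisson ratios by deforming a fixed
number of holes.
They reach values below $-0.7$ with two holes and a square lattice, and close to
$-0.9$ with one hole and a hexagonal lattice.
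One may ask how much is lost by fixing the topology and the lattice, and whether the
initial shape matters.

Section~\ref{sec:real} shows that nothing is lost as long as the objective ignores the
overall magnitude of the stiffness.
For any base material and any lattice, every sufficiently small positive multiple of a
given positive definite tensor is realized exactly by one convex hole with twelve
sides (Theorem~\ref{th:real}).
Six sides suffice when the lattice is free.
In particular, an exactly isotropic material with any Poisson ratio in $(-1,1)$ is
obtained with one convex hole in a square cell.
The earlier general realization theorems, from that of Milton and Cherkaev \cite{MC}
to the recent one of Bogdan \cite{Bog}, do not bound the number of holes in a cell.

Section~\ref{sec:aux} turns to the minimax problem of \cite{BLT}.
Its value is computed for every closed set of directions
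(Corollary~\ref{cor:minimax}); for equally spaced directions it is $-1$.
We then prove that, for three or more such directions, this value cannot be approached
with one centrally symmetric hole, whatever its shape and whatever the lattice
(Theorem~\ref{th:sym}).
Exact shape variations preserve this symmetry, so the bound applies to an optimization
started from one disc or one ellipse.

Section~\ref{sec:concl} lists some open questions.

\section{The realization of elastic tensors}
\label{sec:real}

In this section we build a hole with a prescribed homogenized tensor.
The cellular problem is written in terms of the Airy function in
subsection~\ref{sec:cell}, and the result is stated in subsection~\ref{sec:results}.
The hole will be separated from six of its translates by thin straight walls.
The bending of these walls dominates the compliance, which becomes a sum of four
squares (subsection~\ref{sec:walls}).
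In subsections~\ref{sec:fixed} and~\ref{sec:free} we show that every positive definite
form is such a sum.

We use the following notation.
The space $\Sym$ of symmetric $2\times2$ matrices carries the product
$\langle A,B\rangle=\tr(AB)$ and has the orthogonal basis
\[
I,\qquad B_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
B_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
We put $\hat A=(\tr A)I-A$, and $v^\perp$ is the vector $v$ rotated by $\pi/2$.
An \emph{elastic tensor} is a self-adjoint positive definite operator on $\Sym$.
The base material has a constant elastic tensor $\bC$, which may be anisotropic.
The word \emph{periodic} refers to a lattice $\Lambda\subset\RR^2$ with cell $Y$.
The letter $C$ denotes constants which may change from line to line.

Three auxiliary results of a standard nature are proved in
Appendices~\ref{app:glue}, \ref{app:cont} and~\ref{app:hardy}.

\subsection{The cellular problem and the Airy function}
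\label{sec:cell}

\begin{definition}\label{def:hole}
A \emph{hole} is the closure $T$ of a bounded Lipschitz domain, enclosed by a Jordan
curve, such that the sets $T+a$, $a\in\Lambda$, are pairwise disjoint.
\end{definition}

The material occupies the complement of these translates, and their boundaries are
free of traction.
Let $\bC^H$ be the homogenized elastic tensor and $\bD^H$ its inverse.
We use the classical complementary energy principle (see \cite{JKO}),
\begin{equation}\label{eq:dual}
\langle\bD^H\Sigma,\Sigma\rangle=\min_\sigma\frac1{|Y|}\int_Y
\langle\bC^{-1}\sigma,\sigma\rangle ,
\end{equation}
where $\sigma\in L^2_{\rm loc}(\RR^2;\Sym)$ is periodic, is divergence free in $\RR^2$,
vanishes in the holes and has mean $\Sigma$.
Introduce the positive definite quadratic forms
\[
Q_T(A)=\langle\bD^H\hat A,\hat A\rangle,\qquad
W(A)=\langle\bC^{-1}\hat A,\hat A\rangle .
\]
For $A\in\Sym$, $\xi\in\RR^2$ and $a\in\Lambda$, consider the affine function
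\[
L_a(x)=Aa\cdot(x-a/2)+\xi\cdot a .
\]
We call $\phi\in H^2_{\rm loc}(\RR^2)$ \emph{admissible} for $(A,\xi)$ if
\begin{equation}\label{eq:adm}
\phi=0\ \text{ on }T,\qquad \phi=\phi(\cdot-a)+L_a\ \text{ for all }a\in\Lambda .
\end{equation}
The second condition says that $\phi-\frac12Ax\cdot x-\xi\cdot x$ is periodic.
An admissible function equals $L_a$ on $T+a$. Note also that
\begin{equation}\label{eq:cocycle}
L_{a+b}=L_a(\cdot-b)+L_b .
\end{equation}

\begin{lemma}\label{lem:airy}
One has
\[
Q_T(A)=\min\frac1{|Y|}\int_YW(D^2\phi),
\]
the minimum being taken over all $\xi\in\RR^2$ and all $\phi$ admissible for $(A,\xi)$.
If $T=-T$, the minimum is attained with $\xi=0$.
\end{lemma}

\begin{proof}
A symmetric field $\sigma\in L^2_{\rm loc}$ is divergence free in the plane if and only
if $\hat\sigma=D^2\phi$ for some $\phi\in H^2_{\rm loc}$, unique up to an affine
function.
The field is periodic with mean $\hat A$ if and only if $\phi-\frac12Ax\cdot x$ is the
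sum of a linear and a periodic function.
It vanishes in $T$ if and only if $\phi$ is affine on $T$, and then we normalize $\phi$
to be zero there.
The formula thus restates \eqref{eq:dual}.
If $T=-T$ and $\phi$ is optimal, then $\phi(-x)$ is admissible for $(A,-\xi)$ and has
the same energy.
By convexity, the even part of $\phi$ is optimal as well.
\end{proof}

\subsection{Realization results}
\label{sec:results}

The main result of this section is the following.

\begin{theorem}\label{th:real}
Let the base material $\bC$ and an elastic tensor $\bC^*$ be given.
\begin{itemize}
\item[(i)] For every lattice $\Lambda$ there is $t_0>0$ such that, for each
$t\in(0,t_0]$, the equality $\bC^H=t\,\bC^*$ holds for some hole which is a convex
dodecagon. It also holds for some convex hole bounded by a real analytic curve of
positive curvature.
\item[(ii)] There is $t_0>0$ such that, for each $t\in(0,t_0]$, the equality
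$\bC^H=t\,\bC^*$ holds for some lattice and some hole which is a convex hexagon.
\end{itemize}
\end{theorem}

\begin{remark}
Milton and Cherkaev \cite{MC} obtained every positive definite tensor from a very stiff
and a very compliant phase, with structure on several length scales; see also \cite{CS}.
For a given solid mixed with void, the attainable set was partly described in
\cite{MBH}.
Bogdan \cite[Theorem 8]{Bog} states, with proofs in a companion paper, a description of
its closure for an isotropic solid, together with exact attainment by a periodic cell
strictly below the bounds.
That result controls the magnitude of the stiffness, which Theorem~\ref{th:real} does
not: our $t_0$ depends on $\bC^*$ and may be very small.
What is gained here is the geometry, which is reduced to one convex hole with a fixed
number of sides.
For numerical realizations by cells with many members, see \cite{Sig,OOTZ,Chen}.
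\end{remark}

\subsection{Holes separated by thin walls}
\label{sec:walls}

Let $a_1,a_2$ be a basis of $\Lambda$ and let $a_3=-a_1-a_2$.
Indices are taken modulo~$3$.

\begin{definition}
A convex polygon $P$ is a \emph{contact polygon} if, for $j=1,2,3$, the set
$\Gamma_j=P\cap(P+a_j)$ is a segment of positive length lying in a side of $P$, and the
outer unit normal $n_j$ of that side satisfies $n_j\cdot a_i<0$ for $i\ne j$.
\end{definition}

We describe the contact segments by vectors $o_j$ and $t_j$:
\[
\Gamma_j=\{a_j/2+o_j+\tau t_j:\ |\tau|\leqslant1\}.
\]
The line $n_j\cdot x=h_j$ through $\Gamma_j$ separates $P$ from $P+a_j$.
Hence $P$ lies in the strip $h_j-n_j\cdot a_j\leqslant n_j\cdot x\leqslant h_j$ and has
a side on each of its two boundary lines.

The remaining translates stay away from $P$.
Indeed, let $\gamma=\min_{i\ne j}|n_j\cdot a_i|$, so that
$n_j\cdot a_j\geqslant2\gamma$.
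Up to sign, each nonzero $a\in\Lambda$ has the form $ma_j-m'a_i$ with $i\ne j$ and
integers $m\geqslant1$, $m'\geqslant0$.
Then $n_j\cdot a\geqslant n_j\cdot a_j+\gamma$ unless $a=a_j$. Consequently
\begin{equation}\label{eq:far}
\dist(P,P+a)\geqslant\gamma\qquad\text{for }a\notin\{0,\pm a_1,\pm a_2,\pm a_3\}.
\end{equation}

Given weights $k_1,k_2,k_3>0$ and $\eps>0$, we open walls of thickness
\[
w_j=\eps\Bigl(\frac{12\,W(n_j\otimes n_j)\,|\Gamma_j|}{k_j\,|Y|}\Bigr)^{1/3}
\]
by moving six sides of $P$ inwards:
\[
T_\eps=\{x\in P:\ h_j-n_j\cdot a_j+w_j/2\leqslant n_j\cdot x\leqslant h_j-w_j/2,\
j=1,2,3\}.
\]
For small $\eps$ this is a hole with as many sides as $P$.
By a \emph{compact family} we mean a family of contact polygons and weights in which
the number of vertices is constant, and in which the vertices and $a_j,o_j,t_j,k_j$
depend continuously on a parameter ranging over a compact set.

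\begin{proposition}\label{prop:walls}
Define
\begin{equation}\label{eq:F}
F(A)=\frac13\sum_{j=1}^3k_j\,(Aa_j\cdot t_j)^2
+\Bigl(\sum_{j=1}^3\frac1{k_j}\Bigr)^{-1}\Bigl(\sum_{j=1}^3Aa_j\cdot o_j\Bigr)^2 .
\end{equation}
There are $\eps_0>0$ and $C$ such that
\[
|\eps^3Q_{T_\eps}(A)-F(A)|\leqslant C\sqrt\eps\,|A|^2
\qquad(A\in\Sym,\ 0<\eps\leqslant\eps_0).
\]
Both constants can be chosen uniformly over a compact family.
\end{proposition}

\begin{proof}
Let $|A|=1$.
The constants below depend only on $\bC$, on a bound for the vertices, and on positive
upper and lower bounds for $|Y|$, $|a_j|$, $k_j$, $|\Gamma_j|$, $\gamma$, the side
lengths of $P$ and the sines of its angles.
This gives the asserted uniformity. Put
\[
F(A,\xi)=\sum_j\frac{k_j}{|\Gamma_j|}\int_{\Gamma_j}L_{a_j}^2
=\sum_jk_j\Bigl[\tfrac13(Aa_j\cdot t_j)^2+(Aa_j\cdot o_j+\xi\cdot a_j)^2\Bigr].
\]
The numbers $\xi\cdot a_j$ run through all triples with sum zero.
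The Cauchy--Schwarz inequality therefore gives $\min_\xi F(A,\xi)=F(A)$, and the
minimizing $\xi$ is bounded.

\emph{Step 1: geometry.}
For each $j$, use orthonormal coordinates $(s,y)$ such that $y=n_j\cdot x-h_j$ and
$\Gamma_j=[0,l]\times\{0\}$, and write $w=w_j$.
The set $P\cup(P+a_j)$ contains a fixed rhombus with diagonal $\Gamma_j$, and the
vertices of $T_\eps$ are within $C\eps$ of those of $P$.
So, for a large constant $C_1$, the rectangle
\[
R_j=(C_1\eps,\,l-C_1\eps)\times(-w/2,\,w/2)
\]
lies in this rhombus, with its lower side on $\partial T_\eps$ and its upper side on
$\partial(T_\eps+a_j)$.
The rectangles $R_j+a$ lie in the material.
They are pairwise disjoint, because the six half rectangles contained in $P$ stand on
different sides of the convex polygon $T_\eps$.
Let $R_j'$ be obtained from $R_j$ by removing a length $\eps$ at each end.

Let $X$ be the set of endpoints of all the segments $\Gamma_j+a$, and let $\rho(x)$ be
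the second smallest of the numbers $\dist(x,T_\eps+a)$, $a\in\Lambda$.
The function $\rho$ is positive, periodic, $1$-Lipschitz and bounded by $C$.
We claim that
\begin{equation}\label{eq:rho}
\eps+\dist(x,X)\leqslant C\rho(x)
\quad\text{outside the holes and the rectangles }R_j'+a .
\end{equation}
If the two holes nearest to $x$ do not differ by one of the vectors $\pm a_j$, then
$\rho(x)\geqslant\gamma/2$ by \eqref{eq:far}, and the claim is clear.
Otherwise we may suppose that they are $T_\eps$ and $T_\eps+a_j$.
Then $|y|+w/2\leqslant\rho(x)$.
The point $(l,0)$ is the right end of a side of $P$ or of $P+a_j$.
If $\theta$ is the exterior angle at this vertex, the polygon in question lies in a
half plane $(s-l)\sin\theta\pm y\cos\theta\leqslant0$.
As $x$ is within $\rho(x)$ of that polygon, we get $s-l\leqslant C\rho(x)$.
In the same way $-s\leqslant C\rho(x)$.
Finally, each of the two holes contains an isosceles triangle of fixed slope based on a
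long side of $R_j$.
Hence all points with $\min(s,l-s)\geqslant C(\eps+|y|)$ belong to one of these holes
or to $R_j'$, if $C$ is large.
For our point $x$ it follows that $|\min(s,l-s)|\leqslant C\rho(x)$, which proves
\eqref{eq:rho}.

\emph{Step 2: the bending field.}
Suppose $|\xi|\leqslant C$.
The polynomial $\vartheta(\eta)=\frac12+\frac32\eta-2\eta^3$ satisfies
$\vartheta(-\frac12)=0$, $\vartheta(\frac12)=1$ and $\vartheta'(\pm\frac12)=0$.
On $R_j$ put
\[
m(s)=L_{a_j}(s,0),\qquad \psi_j=\vartheta(y/w)\,L_{a_j},\qquad
M_j=-12\,w^{-3}\,y\,m(s)\;n_j\otimes n_j .
\]
On the long sides of $R_j$, the function $\psi_j$ and its gradient agree with those of
any function admissible for $(A,\xi)$.
We have $|M_j|\leqslant C\eps^{-2}$ and $|D^2\psi_j-M_j|\leqslant C\eps^{-1}$.
By the choice of $w_j$,
\begin{equation}\label{eq:bend}
\sum_j\int_{R_j}W(M_j)=\frac{|Y|}{\eps^3}F(A,\xi)+O(\eps^{-2}),\qquad
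\int_{R_j\setminus R_j'}W(M_j)=O(\eps^{-2}).
\end{equation}
Fix a smooth function $\zeta(s)\in[0,1]$, compactly supported in
$(C_1\eps,l-C_1\eps)$ and equal to $1$ on $R_j'$, with $|\zeta'|\leqslant C\eps^{-1}$
and $|\zeta''|\leqslant C\eps^{-2}$.

\emph{Step 3: upper bound.}
Let $\xi$ minimize $F(A,\cdot)$.
For $z\in\RR^2$ put $\phi_z=L_a$, where $T_\eps+a$ is the hole nearest to $z$; ties are
broken by the lexicographic order on $\Lambda$.
No other hole comes within $\rho(z)/2$ of $z$.
In view of \eqref{eq:cocycle}, Lemma~\ref{lem:glue} in Appendix~\ref{app:glue} applies.
It gives a smooth admissible function $\phi^0$ with $|D^k\phi^0|\leqslant C\rho^{-k}$
for $k=0,1,2$, on a fixed bounded set containing $Y$ and the rectangles $R_j$.

Add to $\phi^0$ the three functions $\zeta\,(\psi_j-\phi^0)\,1_{R_j}$ and all their
lattice translates.
They belong to $H^2(\RR^2)$ and vanish on the holes, so the sum $\phi$ is admissible.
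On $R_j'$ we have $\phi=\psi_j$, and in the holes $D^2\phi=0$.
In the region covered by \eqref{eq:rho}, which includes $R_j\setminus R_j'$, we have
$|D^2\phi|\leqslant C(\eps+\dist(x,X))^{-2}$.
The energy of this region, per cell, is at most
$C\int_0^\infty(\eps+r)^{-4}r\,dr\leqslant C\eps^{-2}$.
Together with \eqref{eq:bend} this yields
\[
\eps^3Q_{T_\eps}(A)\leqslant F(A)+C\eps .
\]

\emph{Step 4: lower bound.}
Now let $(\phi,\xi)$ be optimal in Lemma~\ref{lem:airy}.
By Step 3, $\|D^2\phi\|_{L^2(R_j)}\leqslant C\eps^{-3/2}$.
Integration by parts across the wall gives, for almost every $s$,
\[
\int_{-w/2}^{w/2}y\,\phi_{yy}\,dy=-m(s),\qquad\text{so that}\qquad
m(s)^2\leqslant\frac{w^3}{12}\int_{-w/2}^{w/2}\phi_{yy}^2\,dy .
\]
Since $m=\xi\cdot a_j+O(1)$, integrating in $s$ shows that $|\xi|\leqslant C$.
Thus Step 2 applies with this $\xi$.

The function $f=\phi-\psi_j$ vanishes with its gradient on the long sides of $R_j$.
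Hence $\|f\|_{L^2(R_j)}\leqslant w^2\|f_{yy}\|_{L^2(R_j)}\leqslant C\eps^{1/2}$.
The field $\zeta M_j$ is a constant matrix times $b=w^{-3}y\,\zeta(s)m(s)$.
The second derivatives of $b$ are $0$, $w^{-3}(\zeta m)'$ and $w^{-3}y(\zeta m)''$, so
$\|D^2b\|_{L^2(R_j)}\leqslant C\eps^{-3}$.
Write $W(\cdot,\cdot)$ for the bilinear form of $W$.
Two integrations by parts, which produce no boundary terms, give
\[
\Bigl|\int_{R_j}W(D^2f,\zeta M_j)\Bigr|\leqslant
C\|f\|_{L^2(R_j)}\|D^2b\|_{L^2(R_j)}\leqslant C\eps^{-5/2}.
\]
Therefore
\begin{align*}
\int_{R_j}W(D^2\phi)&\geqslant\int_{R_j}\bigl[2W(D^2\phi,\zeta M_j)-W(\zeta M_j)\bigr]\\
&\geqslant\int_{R_j}(2\zeta-\zeta^2)\,W(M_j)-C\eps^{-5/2}.
\end{align*}
Summing over $j$ and using \eqref{eq:bend}, we obtain
$\eps^3Q_{T_\eps}(A)\geqslant F(A,\xi)-C\sqrt\eps\geqslant F(A)-C\sqrt\eps$.
\end{proof}

\begin{remark}
The function $m$ is the bending moment in the wall, and \eqref{eq:F} is what the beam
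theory of honeycombs \cite{GA} predicts.
The last square is the compliance of two rigid bodies per cell joined by three elastic
hinges, as in the rotating triangles of \cite{GEtri} and the twisted kagome lattices of
\cite{SSML}.
It vanishes when $P$ is centrally symmetric, since the three vectors $o_j$ are then
equal.
\end{remark}

The error in Proposition~\ref{prop:walls} is removed by the usual fixed point argument.

\begin{lemma}\label{lem:exact}
Let $\mathcal B$ be a closed ball of radius $r>0$, centred at $Q^*$, in the space of
quadratic forms on $\Sym$.
Suppose that a compact family, parametrized by $Q\in\mathcal B$, satisfies $F=Q$ for
every $Q$.
Then, for every sufficiently small $\eps$, some member of the family satisfies
$\eps^3Q_{T_\eps}=Q^*$.
The same equality holds for one of the lattices of the family and a convex hole bounded
by an analytic curve of positive curvature.
\end{lemma}

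\begin{proof}
Let $\Phi(Q)=\eps^3Q_{T_\eps}$, computed for the member with parameter $Q$.
This map is continuous by Lemma~\ref{lem:cont} in Appendix~\ref{app:cont}.
For small $\eps$, Proposition~\ref{prop:walls} gives $|\Phi(Q)-Q|\leqslant r/2$ on
$\mathcal B$.
By Brouwer's theorem, the map $Q\mapsto Q^*+Q-\Phi(Q)$ has a fixed point in
$\mathcal B$, and there $\Phi(Q)=Q^*$.

Keep $\eps$ fixed, and convolve the support function $h$ of each $T_\eps$ with the
Poisson kernel of parameter $\eta<1$ on the circle.
Since $h+h''$ is a nonzero positive measure, the new convex body has an analytic
boundary of positive curvature.
It depends continuously on $(Q,\eta)$, up to $\eta=1$.
For $\eta$ close to $1$ it is therefore a hole and, by Lemma~\ref{lem:cont} and
compactness, the map $\Phi$ changes by less than $r/2$.
Brouwer's theorem applies again.
\end{proof}

From now on, $Q^*(A)=\langle(\bC^*)^{-1}\hat A,\hat A\rangle$.
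The equality $\eps^3Q_T=Q^*$ means that $\bC^H=\eps^3\bC^*$.
To prove Theorem~\ref{th:real}, it remains to produce families as in
Lemma~\ref{lem:exact}.

\subsection{The case of a prescribed lattice}
\label{sec:fixed}

Convexity restricts the directions $t_j$ of the walls.
The next lemma shows that the allowed directions are sufficient.

\begin{lemma}\label{lem:alg}
For every symmetric positive definite $3\times3$ matrix $H$ there is
$\beta\in(0,\infty)^3$ such that all off-diagonal entries of
\begin{equation}\label{eq:N}
N=H-z\otimes z,\qquad\text{where}\quad z=\frac{H\beta}{\sqrt{H\beta\cdot\beta}},
\end{equation}
are strictly negative. Moreover $N\beta=0$.
\end{lemma}

\begin{proof}
The equality $N\beta=0$ holds for every $\beta\ne0$.
Write $H_{ij}=g_i\cdot g_j$ for a basis $g_1,g_2,g_3$ of $\RR^3$.
If $u=\sum_i\beta_ig_i$, then $N$ is the Gram matrix of the projections of the $g_i$
onto the plane orthogonal to $u$.
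We look for $u$ such that these projections form pairwise obtuse angles.

Let $u$ minimize, on the unit sphere, the sum of the three angles $\angle(u,g_i)$;
this is the Fermat point of a spherical triangle.
If $u$ is not parallel to $g_i$, the $i$-th angle has gradient $-e_i$, where $e_i$ is
the normalized projection of $g_i$.
At $u=\pm g_i/|g_i|$ its derivative is $\pm1$ in every unit tangent direction, while
the other two angles are smooth.
In particular, the minimum is not attained at $-g_i/|g_i|$.

If $u$ is parallel to none of the $g_i$, then $e_1+e_2+e_3=0$, so that
$e_i\cdot e_j=-\frac12$ for $i\ne j$.
Otherwise, say, $u=g_1/|g_1|$.
Minimality gives $|e_2+e_3|\leqslant1$, that is, $e_2\cdot e_3\leqslant-\frac12$.
Also $e_2+e_3\ne0$, because the $g_i$ are independent.
Move $u$ slightly along the great circle with direction $e_2+e_3$.
Then $e_2$ and $e_3$ change little, and $e_1$ is close to $-(e_2+e_3)/|e_2+e_3|$.
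Since $(e_2+e_3)\cdot e_2=(e_2+e_3)\cdot e_3=\frac12|e_2+e_3|^2>0$, all three angles
are now obtuse.

In both cases $N$ has positive diagonal and negative off-diagonal entries.
After replacing $\beta$ by $-\beta$ if necessary, two of its entries are nonnegative,
say $\beta_1$ and $\beta_2$.
The third equation in $N\beta=0$ shows that they are not both zero and that
$\beta_3>0$.
The first two equations then give $\beta_1,\beta_2>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:real}(i)]
Put $p_j=Aa_{j-1}\cdot a_{j+1}$; up to sign, these are the Selling parameters of $A$.
They are linear coordinates on $\Sym$, because $Aa_j\cdot a_j=-p_{j-1}-p_{j+1}$.
Write each quadratic form as $Q(A)=Hp\cdot p$.

Choose $\beta$ by Lemma~\ref{lem:alg} for the matrix of $Q^*$, and keep it fixed.
For $Q$ in a small closed ball $\mathcal B$ around $Q^*$, formula \eqref{eq:N} defines
$N$ and $z$ continuously, and the off-diagonal entries of $N$ remain negative.
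Let $r_j=(-N_{j-1,j+1}\,\beta_{j-1}\beta_{j+1})^{1/2}>0$.
Comparing coefficients and using $N\beta=0$, we find
\begin{equation}\label{eq:squares}
Q(A)=\sum_jr_j^2\Bigl(\frac{p_{j-1}}{\beta_{j-1}}-\frac{p_{j+1}}{\beta_{j+1}}\Bigr)^2
+(z\cdot p)^2 .
\end{equation}
For $\delta>0$ set
\[
t_j=\delta\,r_j\Bigl(\frac{a_{j+1}}{\beta_{j-1}}-\frac{a_{j-1}}{\beta_{j+1}}\Bigr),
\qquad o_j=\delta\,z_{j-1}\,a_{j+1},\qquad k_j=\frac3{\delta^2}.
\]
Since $Aa_j\cdot a_{j\pm1}=p_{j\mp1}$, the right-hand sides of \eqref{eq:F} and
\eqref{eq:squares} coincide.

Let $P$ be the convex hull of the six segments
\[
S_j^\pm=\{\pm a_j/2+o_j+\tau t_j:\ |\tau|\leqslant1\}.
\]
If $n_j$ is a unit vector orthogonal to $t_j$, then $n_j\cdot a_{j+1}$ and
$n_j\cdot a_{j-1}$ are nonzero and have the same sign.
We orient $n_j$ so that both are negative.
Then $|n_j\cdot a_i|<n_j\cdot a_j$ for $i\ne j$, and $n_j$ depends neither on $\delta$
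nor on $Q$.
Fix $\delta$ small enough, uniformly on $\mathcal B$.
The six segments are then disjoint, and the function $n_j\cdot x$ attains its maximum
over $P$ exactly on $S_j^+$ and its minimum exactly on $S_j^-=S_j^+-a_j$.
Thus the six segments are sides of $P$, the polygon has twelve vertices, and
$P\cap(P+a_j)=S_j^+$.

We have obtained a compact family of contact polygons with $F=Q$, all for the given
lattice. Lemma~\ref{lem:exact} completes the proof.
\end{proof}

\subsection{The case of a free lattice}
\label{sec:free}

When the lattice may vary, a linear change of variables brings the target tensor to
orthotropic form (compare \cite{Olv}), and a simpler hole can be used.

\begin{proof}[Proof of Theorem~\ref{th:real}(ii)]
Let $e_1=(1,0)$, $e_2$, $e_3$ be unit vectors at angles $2\pi/3$.
For $0<h<\frac16$, the set
\[
P_h=\{x:\ -\tfrac12+h\leqslant e_j\cdot x\leqslant\tfrac12+h,\ j=1,2,3\}
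\]
is an equiangular hexagon.
Its side with outer normal $\pm e_j$ has length $(1\mp6h)/\sqrt3$ and has its midpoint
on the line $\RR e_j$.
Hence, for every invertible matrix $G$, the hexagon $GP_h$ is a contact polygon with
\[
a_j=Ge_j,\qquad o_j=h\,Ge_j,\qquad t_j=\frac{1-6h}{2\sqrt3}\,Ge_j^\perp ,
\]
and with $n_j$ a positive multiple of $G^{-T}e_j$.
Write $G^TAG=x_0I+x_1B_1+x_2B_2$ and $\ell_j=G^TAGe_j\cdot e_j^\perp$.
Then $\ell_1=x_2$, while $\ell_2$ and $\ell_3$ are $\pm\frac{\sqrt3}2x_1-\frac12x_2$.
Since $\sum_je_j\otimes e_j=\frac32I$, formula \eqref{eq:F} becomes
\begin{equation}\label{eq:hex}
F(A)=\frac{(1-6h)^2}{36}\sum_jk_j\,\ell_j^2+\frac{9h^2}{\sum_j1/k_j}\,x_0^2 .
\end{equation}

A positive definite form $Q$ has a unique minimizer $A_Q$ on the closed convex set of
positive definite matrices with determinant at least $1$.
This minimizer has determinant $1$ and depends continuously on $Q$.
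Take $G=A_Q^{-1/2}O$, where $O$ is a fixed rotation.
Then $A_Q$ has coordinates $(x_0,x_1,x_2)=(1,0,0)$, and $\det A=x_0^2-x_1^2-x_2^2$.
The optimality of $A_Q$ shows that $Q$ contains no term $x_0x_1$ or $x_0x_2$.
The squares $\ell_j^2$ form a basis of the quadratic forms in $(x_1,x_2)$, so
\[
Q(A)=\lambda_0x_0^2+\sum_j\mu_j\,\ell_j^2 ,
\]
where $\lambda_0>0$ and the $\mu_j$ depend continuously on $Q$.

Choose $O$ so that, for $Q=Q^*$, the last sum equals $\lambda_1x_1^2+\lambda_2x_2^2$
with $0<\lambda_1\leqslant\lambda_2$.
Then $\mu_1=\lambda_2-\lambda_1/3$ and $\mu_2=\mu_3=2\lambda_1/3$.
These numbers are positive, and they remain so on a ball $\mathcal B$ around $Q^*$.
Define $h\in(0,\frac16)$ and $k_j$ by
\[
\frac{18h}{1-6h}=\Bigl(\lambda_0\sum_j\frac1{\mu_j}\Bigr)^{1/2},\qquad
k_j=\frac{36\,\mu_j}{(1-6h)^2}.
\]
By \eqref{eq:hex} we have $F=Q$ on $\mathcal B$, and Lemma~\ref{lem:exact} applies.
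\end{proof}

\begin{remark}
For $G=I$ and equal weights, the form \eqref{eq:hex} is isotropic, with Poisson ratio
$\bigl((1-6h)^2-72h^2\bigr)/\bigl((1-6h)^2+72h^2\bigr)$.
This special case is known: it is the anti-trichiral honeycomb of \cite{Ald,Mou}, with
solid triangles as nodes.
\end{remark}

\section{Application to the optimization of auxetic materials}
\label{sec:aux}

We now return to the problem studied in \cite{BLT}.
For a unit vector $v$, let $\sigma_v=v\otimes v$.
The Poisson ratio in the direction $v$ of a material with compliance $\bD$ is
\begin{equation}\label{eq:nu}
\nu_v=-\frac{\langle\bD\sigma_v,\sigma_{v^\perp}\rangle}{\langle\bD\sigma_v,\sigma_v\rangle}
=1-\frac{\langle\bD\sigma_v,I\rangle}{\langle\bD\sigma_v,\sigma_v\rangle}.
\end{equation}
Given a nonempty closed set $\mathcal V$ of unit vectors, the goal is to minimize
$\max_{v\in\mathcal V}\nu_v$.
By $m$ \emph{equally spaced directions} we mean those with polar angles
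$\theta_0+i\pi/m$, $0\leqslant i<m$.

\subsection{The value of the minimax problem}

Poisson ratios do not change when the tensor is multiplied by a constant.
Theorem~\ref{th:real} therefore reduces the problem to linear programming. Put
\[
\omega(\mathcal V)=\inf\Bigl\{\max_{v\in\mathcal V}Ev\cdot v:\ E\in\Sym,\ \tr E=1,\
Ev\cdot v\geqslant0\text{ for all }v\in\mathcal V\Bigr\}.
\]

\begin{corollary}\label{cor:minimax}
For every base material and every lattice, the infimum of
$\max_{v\in\mathcal V}\nu_v$ over single convex holes equals $1-1/\omega(\mathcal V)$,
read as $-\infty$ if $\omega(\mathcal V)=0$.
No elastic tensor gives a smaller value.
The infimum is $-1$ for $m\geqslant2$ equally spaced directions, and it is
$-\cot^2(\alpha/2)$ for an arc of directions of length $\alpha\in(0,\pi/2]$.
\end{corollary}

\begin{proof}
Normalize a compliance tensor by $\langle\bD I,I\rangle=1$ and put $E=\bD I$, so that
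$\tr E=1$.
If $Ev\cdot v\leqslant0$ for some $v\in\mathcal V$, then $\nu_v\geqslant1$ by
\eqref{eq:nu}.
Otherwise, the Cauchy--Schwarz inequality
$\langle\bD\sigma_v,\sigma_v\rangle\geqslant(Ev\cdot v)^2$ gives
$\nu_v\geqslant1-1/(Ev\cdot v)$ on $\mathcal V$.
This proves the lower bound.

Conversely, take any $E$ allowed in the definition of $\omega$.
After a small move towards $I/2$, we may assume $Ev\cdot v>0$ on $\mathcal V$.
For $\bD=E\otimes E+\eta\,\mathrm{Id}$ and $\eta\downarrow0$, we have
$\nu_v\to1-1/(Ev\cdot v)$ uniformly on $\mathcal V$.
Each of these tensors is realized, up to a factor, by Theorem~\ref{th:real}(i).

For equally spaced directions the mean of $Ev\cdot v$ is $\frac12$, and $E=I/2$ shows
that $\omega=\frac12$.
For the arc $|\theta|\leqslant\alpha/2$, symmetry and convexity allow us to take
$Ev\cdot v=\frac12+x_1\cos2\theta$.
The constraint at $\theta=0$ gives $x_1\geqslant-\frac12$, so the value at the ends of
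the arc is at least $\sin^2(\alpha/2)$.
The choice $x_1=-\frac12$ shows that $\omega=\sin^2(\alpha/2)$.
\end{proof}

\subsection{A lower bound for centrally symmetric holes}
\label{sec:sym}

As $\delta\to0$, the dodecagons of subsection~\ref{sec:fixed} tend to the hexagon with
vertices $\pm a_j/2$.
So every tensor is realized, up to a factor, by holes arbitrarily close to a centrally
symmetric one.
Exact symmetry is nevertheless an obstruction.

\begin{theorem}\label{th:sym}
There are absolute constants $C_0,c_0>0$ with the following property.
Let $K$ be the ratio of the largest to the smallest eigenvalue of $\bC$.
For every lattice and every centrally symmetric hole $T$, convex or not,
\begin{equation}\label{eq:bulk}
Q_T(I)\leqslant C_0K\,\bigl(Q_T(B_1)+Q_T(B_2)\bigr).
\end{equation}
Consequently, if $\mathcal V$ contains $m\geqslant3$ equally spaced directions, then
\begin{equation}\label{eq:gap}
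\max_{v\in\mathcal V}\nu_v\geqslant-1+\frac{c_0}K .
\end{equation}
If $\bC$ is isotropic with nonnegative Poisson ratio, both inequalities hold with $K$
replaced by $1$.
\end{theorem}

The idea is as follows.
Write $L_a^A$ for the function $L_a$ with $\xi=0$. Then
\begin{equation}\label{eq:two}
L_a^A(x)-L_b^A(x)=A(a-b)\cdot\Bigl(x-\frac{a+b}2\Bigr).
\end{equation}
The matrices $B=\cos\theta\,B_1+\sin\theta\,B_2$ are the reflections of the plane, and
one of them fixes $a-b$.
For the pair of holes $T+a$ and $T+b$, the hydrostatic load $I$ thus imposes the same
conditions as a pure shear $B$.
We build an Airy function for $I$ by using, near each point, the shear suited to the
two nearest holes.
The cost of joining these pieces is controlled by a Hardy inequality.

\begin{proof}[Proof of Theorem~\ref{th:sym}]
After a translation, $T=-T$.
Suppose first that $W(A)=|A|^2$, and write $Q_T^0$ for the corresponding form.
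All constants in Steps 1--3 are absolute.

\emph{Step 1: pointwise estimates.}
By Lemma~\ref{lem:airy}, there are optimal functions $\psi_1,\psi_2$ for $B_1,B_2$ with
$\xi=0$.
For a reflection $B=\cos\theta\,B_1+\sin\theta\,B_2$, the function
$\psi_B=\cos\theta\,\psi_1+\sin\theta\,\psi_2$ is admissible for $(B,0)$.

Let $d$ be the diameter of $T$.
Let $\rho(x)$ be the minimum of $d$ and of the third smallest of the numbers
$\dist(x,T+a)$, $a\in\Lambda$.
This function is positive, periodic and $1$-Lipschitz. Put
\[
[f]_x=\frac{|f(x)|}{\rho(x)^2}+\frac{|\nabla f(x)|}{\rho(x)},\qquad
g=1+\mathcal M\bigl(|D^2\psi_1|+|D^2\psi_2|\bigr),
\]
where $\mathcal M$ is the centred maximal operator over discs of radius at most $6d$.
Say that $a\in\Lambda$ is \emph{near} $x$ if $\dist(x,T+a)\leqslant3\rho(x)$.

The function $\psi_B-L_a^B$ vanishes on $T+a$.
By Lemma~\ref{lem:hardy} in Appendix~\ref{app:hardy}, for almost every $x$,
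\begin{equation}\label{eq:e1}
[\psi_B-L_a^B]_x\leqslant Cg(x)
\qquad\text{for all reflections $B$ and all $a$ near }x .
\end{equation}
Let $a\ne b$ both be near $x$, and let $B$ be the reflection fixing $a-b$.
By \eqref{eq:two}, $L_a^I-L_b^I=(\psi_B-L_b^B)-(\psi_B-L_a^B)$. Hence
\begin{equation}\label{eq:e2}
[L_a^I-L_b^I]_x\leqslant Cg(x)\qquad\text{for all $a,b$ near }x .
\end{equation}
Finally let $q(x)=|x|^2/2$, so that $q-L_a^I=|x-a|^2/2$.
By symmetry, $T$ lies in the disc of radius $d/2$ about the origin. Therefore
\begin{equation}\label{eq:e3}
[q-L_a^I]_x\leqslant C\qquad\text{if $a$ is near $x$ and }\rho(x)\geqslant d/2 .
\end{equation}

\emph{Step 2: local Airy functions.}
Let $z\in\RR^2$, and let $U_z$ be the closed disc of centre $z$ and radius $\rho(z)/2$.
If all holes are at distance greater than $\rho(z)$ from $z$, then $\rho(z)=d$, and we
put $\phi_z=q$.
Otherwise let $T+a$ and $T+b$ be the nearest and the second nearest hole, with ties
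broken lexicographically.
Let $B$ be the reflection fixing $a-b$, and put
\[
\phi_z=\psi_B-L_a^B+L_a^I=\psi_B-L_b^B+L_b^I .
\]
The two expressions agree by \eqref{eq:two}.
This function equals $L_a^I$ on $T+a$ and $L_b^I$ on $T+b$, and no other hole meets
$U_z$.
In both cases, \eqref{eq:adm} and \eqref{eq:cocycle} give
$\phi_{z+e}=\phi_z(\cdot-e)+L_e^I$ for $e\in\Lambda$.
So the hypotheses of Lemma~\ref{lem:glue} hold for $(A,\xi)=(I,0)$.

\emph{Step 3: gluing.}
Let $x\in U_z$; then $\rho(x)\geqslant\rho(z)/2$.
In the first case of Step 2 we get $\rho(x)\geqslant d/2$.
In the second case $\dist(x,T+a)\leqslant\frac32\rho(z)\leqslant3\rho(x)$, so $a$ is
near $x$ and $[\phi_z-L_a^I]_x\leqslant Cg(x)$ by \eqref{eq:e1}.
Together with \eqref{eq:e2} and \eqref{eq:e3}, this gives, for almost every $x$,
\[
[\phi_z-\phi_{z'}]_x\leqslant Cg(x)\qquad\text{whenever }x\in U_z\cap U_{z'} .
\]
Also $|D^2\phi_z|\leqslant Cg$ almost everywhere.
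Lemma~\ref{lem:glue} provides a function $\phi$, admissible for $(I,0)$, with
$|D^2\phi|\leqslant Cg$.

The Hardy--Littlewood maximal operator is bounded on $L^2(\RR^2)$
\cite[Chapter~I]{Stein}.
Apply this to a periodic function $f$ restricted to a large disc, divide by the area,
and let the radius tend to infinity.
The result is $\int_Y(\mathcal Mf)^2\leqslant C\int_Yf^2$, with $C$ independent of the
lattice and of $d$. Hence
\[
Q_T^0(I)\leqslant\frac C{|Y|}\int_Yg^2\leqslant C\bigl(1+Q_T^0(B_1)+Q_T^0(B_2)\bigr).
\]
Jensen's inequality gives $Q_T^0(B_i)\geqslant|B_i|^2=2$, so \eqref{eq:bulk} holds for
$Q_T^0$ with $K=1$.

\emph{Step 4: other base materials.}
In general $\lambda|A|^2\leqslant W(A)\leqslant K\lambda|A|^2$ for some $\lambda>0$.
Thus $\lambda Q_T^0\leqslant Q_T\leqslant K\lambda Q_T^0$, which proves
\eqref{eq:bulk}.
For an isotropic material with Young modulus $E_0$ and Poisson ratio $\nu_0$, one has
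$E_0W(A)=|A|^2-2\nu_0\det A$.
The mean of $\det D^2\phi$ is $\det A$ for every admissible $\phi$, so
$E_0Q_T(A)=Q_T^0(A)-2\nu_0\det A$; this is the invariance of \cite{CLM}.
If $\nu_0\geqslant0$, the correction lowers the value at $I$ and raises the values at
$B_1$ and $B_2$. Hence \eqref{eq:bulk} holds with $K=1$.

\emph{Step 5: Poisson ratios.}
Put $\alpha=Q_T(I)$ and $\beta=\frac12(Q_T(B_1)+Q_T(B_2))$.
If $v$ has polar angle $\theta$, then $2\sigma_v=I+B$ and $2\sigma_{v^\perp}=I-B$, where
$B=\cos2\theta\,B_1+\sin2\theta\,B_2$.
Over $m\geqslant3$ equally spaced directions, the harmonics of orders $2$ and $4$ in
$\theta$ have mean zero.
So the mean of $4\langle\bD^H\sigma_v,\sigma_v\rangle$ is $\alpha+\beta$, and the mean
of $4\nu_v\langle\bD^H\sigma_v,\sigma_v\rangle$ is $\beta-\alpha$. It follows that
\[
1+\max_{v\in\mathcal V}\nu_v\geqslant\frac{2\beta}{\alpha+\beta}\geqslant\frac2{1+2C_0K},
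\]
which gives \eqref{eq:gap} with $c_0=2/(1+2C_0)$.
\end{proof}

\begin{remark}
If $T=-T$, the strains in the cellular problems are even functions, and so are the
densities of the shape derivatives of $\bC^H$.
The algorithm of \cite{BLT} moves $\partial T$ along its normal by a linear combination
of these densities.
Without discretization errors, and without the creation of new holes, it therefore
preserves central symmetry.
If it is started from one symmetric hole, \eqref{eq:gap} holds for as long as the
iterates are holes in the sense of Definition~\ref{def:hole}.
\end{remark}

\begin{remark}
Symmetry has been used in \cite{Mit} to detect dilational mechanisms of bar and joint
frameworks, by counting representations.
Theorem~\ref{th:sym} goes in the other direction and concerns continua with walls of any
thickness.
Its proof needs the holes to form a single orbit of the lattice.
The rotating squares of \cite{GEsq}, for instance, are centrally symmetric and
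dilational, but they have two holes per cell.
\end{remark}

\subsection{An auxetic example with central symmetry}

We have not computed $c_0$.
The following example, a honeycomb of the trichiral type considered in \cite{Ald,Mou},
shows that a symmetric hole can still be auxetic in every direction.

\begin{proposition}\label{prop:third}
Let $\bC$ be isotropic.
For the hexagonal lattice there are centrally symmetric holes whose homogenized tensors
are isotropic, with Poisson ratios tending to $-1/3$.
\end{proposition}

\begin{proof}
Identify the plane with $\mathbb C$, and let $\Lambda$ be generated by $1$ and
$\varpi=e^{i\pi/3}$.
Let $P$ be the union of the six triangles with vertices $0$, $\frac23\varpi^k$,
$\frac14\varpi^{k+1}$.
It is a simple polygon, invariant under rotation by $\pi/3$.
Since $\frac23+\frac14<1$, the translates of $P$ occupy three disjoint corners of the
interior of each lattice triangle.
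They meet only along the middle thirds of the lattice edges.
With $a_j=\varpi^{2j}$, the contact segments have $o_j=0$ and $t_j=a_j/6$.
Take $k_j=1$, and define $T_\eps\subset P$ by moving the six radial sides inwards by
$w_j/2$.

In the proof of Proposition~\ref{prop:walls}, convexity was used only in Step 1, and the
conclusions of that step hold here.
Indeed, the contact segments are pairwise disjoint.
Outside small fixed neighbourhoods of them, $\rho$ is bounded below independently of
$\eps$.
Near each segment only two translates of $P$ are present, and they coincide there with
two triangles on opposite sides of the segment, to which the argument of Step 1 applies.
Hence
\[
\eps^3Q_{T_\eps}(A)\longrightarrow F(A)=\frac1{108}\sum_j(Aa_j\cdot a_j)^2 .
\]
The holes $T_\eps$ have sixfold symmetry, so their homogenized tensors are isotropic.
Since $F(I)=2F(B_1)$, their Poisson ratios tend to
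$(F(B_1)-F(I))/(F(B_1)+F(I))=-1/3$.
\end{proof}

\section{Conclusions and future development}
\label{sec:concl}

Up to a small scalar factor, every planar elastic tensor is the homogenized tensor of a
given material perforated by the translates of one convex polygon.
Twelve sides suffice for a prescribed lattice, and six when the lattice is free.
For objectives which are invariant under scaling of the tensor, and in the absence of
further constraints, additional holes and re-entrant corners cannot improve the
optimal value.

Central symmetry of the hole does change the optimal value.
For an isotropic base material, the infimum of the largest Poisson ratio over all
directions, taken over all lattices and all single symmetric holes, lies in
$(-1,-1/3]$ by Theorem~\ref{th:sym} and Proposition~\ref{prop:third}.
Its exact value is open.

We also do not know whether the numbers of sides in Theorem~\ref{th:real} can be
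lowered.
Another question is whether a hole which is both convex and centrally symmetric can make
an isotropic material with nonnegative Poisson ratio auxetic in all directions.

\appendix

\section{Gluing of Airy functions}
\label{app:glue}

We use a continuous version of Whitney's partition of unity
(see \cite[Chapter~VI]{Stein}), which respects periodicity for every lattice.
Let $\rho$ be positive, periodic and $1$-Lipschitz.
Let $U_z$ be the closed disc of centre $z$ and radius $\rho(z)/2$, and write
$[f]_x=\rho(x)^{-2}|f(x)|+\rho(x)^{-1}|\nabla f(x)|$.

\begin{lemma}\label{lem:glue}
Fix a hole $T$ and a pair $(A,\xi)$.
Let $\phi_z\in H^2_{\rm loc}(\RR^2)$ be given for each $z\in\RR^2$, so that on bounded
sets the map $z\mapsto\phi_z$ takes finitely many values, each on a Borel set.
Suppose that, for all $z$ and all $a\in\Lambda$,
\[
\phi_{z+a}=\phi_z(\cdot-a)+L_a,\qquad \phi_z=L_a\ \text{ on }U_z\cap(T+a).
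\]
Then there is an admissible function $\phi$, smooth if all the $\phi_z$ are, such that
for $k=0,1,2$ and almost every $x$,
\[
|D^k\phi(x)|\leqslant\max_z|D^k\phi_z(x)|
+C\rho(x)^{2-k}\max_{z,z'}\,[\phi_z-\phi_{z'}]_x .
\]
The maxima are over those $z,z'$ for which $x\in U_z\cap U_{z'}$, and $C$ is absolute.
\end{lemma}

\begin{proof}
Fix a smooth function $\kappa\geqslant0$, supported in the disc of radius $\frac12$ and
equal to $1$ on the disc of radius $\frac14$. Put
\[
\tilde\chi(x,z)=\frac1{\rho(z)^2}\,\kappa\Bigl(\frac{x-z}{\rho(z)}\Bigr),\qquad
\chi(x,z)=\frac{\tilde\chi(x,z)}{\int\tilde\chi(x,z')\,dz'} .
\]
If $x\in U_z$, then $\frac23\rho(x)\leqslant\rho(z)\leqslant2\rho(x)$ and
$|x-z|\leqslant\rho(x)$.
If $|x-z|\leqslant\rho(x)/5$, then $|x-z|\leqslant\rho(z)/4$.
So the denominator is bounded below by an absolute positive constant, and
\[
\int\chi(x,z)\,dz=1,\qquad\int|D_x^k\chi(x,z)|\,dz\leqslant C\rho(x)^{-k}\quad(k=1,2).
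\]
Define $\phi(x)=\int\chi(x,z)\phi_z(x)\,dz$.
Locally this is a finite combination of the functions $\phi_z$ with smooth coefficients.
Since $\chi(x+a,z+a)=\chi(x,z)$, the hypotheses give \eqref{eq:adm}.
The derivatives of $\chi$ in $x$ have zero integral in $z$.
In each term of the Leibniz formula where $\chi$ is differentiated, we may thus replace
$\phi_z$ by $\phi_z-\phi_{z'}$, for a fixed $z'$ with $x\in U_{z'}$.
The estimate follows.
\end{proof}

\section{Continuity with respect to the hole}
\label{app:cont}

\begin{lemma}\label{lem:cont}
Let $T$ be a convex hole for $\Lambda$, and let $T_n$ be convex holes for the lattices
$G_n\Lambda$.
If $G_n\to I$ and $T_n\to T$ in the Hausdorff distance, then $Q_{T_n}\to Q_T$.
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:airy}, the substitution $x=G_nx'$ restores the lattice $\Lambda$.
It replaces $T_n$ by $G_n^{-1}T_n$, the matrix $A$ by $G_n^TAG_n$, and $W$ by a form
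$W_n$ with $W_n/W\to1$ uniformly.
We may therefore assume $G_n=I$, and also that $0$ is interior to $T$.
For $\theta>1$ and large $n$ we have $\theta^{-1}T\subset T_n\subset\theta T$.
As $Q_T$ increases with $T$, it suffices to show that $Q_{\theta T}(A)\to Q_T(A)$ when
$\theta\to1$.

Let $\phi$ be optimal for $T$.
Let $\zeta$ be a smooth function, equal to $1$ near $T$, whose support is compact and
meets no other hole.
Add to $\phi$ all the lattice translates of $\zeta\,(\phi(\cdot/\theta)-\phi)$.
For $\theta$ near $1$ the sum is admissible for $\theta T$, and it tends to $\phi$ in
$H^2_{\rm loc}$.
Hence $\limsup Q_{\theta T}(A)\leqslant Q_T(A)$.
The optimal stresses for $\theta T$ in \eqref{eq:dual} are then bounded in $L^2(Y)$, and
their weak limits are competitors for $T$.
Weak lower semicontinuity gives $\liminf Q_{\theta T}(A)\geqslant Q_T(A)$.
\end{proof}

\section{A pointwise Hardy inequality}
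\label{app:hardy}

The next statement is a second order case of the pointwise Hardy inequalities of
Haj\l asz \cite{Haj} and of Kinnunen and Martio \cite{KM}.
We include the proof to show that the constant does not depend on the hole.

\begin{lemma}\label{lem:hardy}
Let $T$ be a hole of diameter $d$, and let $f\in H^2_{\rm loc}(\RR^2)$ vanish on $T$.
Let $x$ be a Lebesgue point of $\nabla f$, and suppose $0<r\leqslant d$ and
$\dist(x,T)\leqslant3r$. Then, with an absolute constant $C$,
\[
\frac{|f(x)|}{r^2}+\frac{|\nabla f(x)|}r\leqslant
C\sup_{0<r'\leqslant6r}\frac1{\pi r'^2}\int_{|x'-x|<r'}|D^2f(x')|\,dx' .
\]
\end{lemma}

\begin{proof}
The interior of $T$ is connected and has diameter $d\geqslant r$.
It therefore contains a path which stays within distance $4r$ of $x$ and whose endpoints
$p,p'$ satisfy $|p-p'|=r/3$.
Let $S$ be the square of centre $x$ and side $8r$ with a side parallel to $p-p'$.
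Let $S'$ be the part of $S$ between the lines through $p$ and $p'$ orthogonal to
$p-p'$, so that $|S'|=|S|/24$.

Suppose that $u\in W^{1,1}(S)$ vanishes almost everywhere on $T\cap S$.
Every segment crossing $S'$ orthogonally to $p-p'$ meets the interior of $T$.
Integration along these segments gives $\int_{S'}|u|\leqslant8r\int_S|\nabla u|$.
Combined with the Poincar\'e inequality on $S$, this yields
$\int_S|u|\leqslant Cr\int_S|\nabla u|$.

Let $\mu_k(u)$ be the mean of $|u|$ over the concentric parallel square of side
$2^{-k}8r$.
The Poincar\'e inequality gives
$\mu_{k+1}(u)\leqslant\mu_k(u)+C2^{-k}r\,\mu_k(\nabla u)$.
Summing over $k$, we obtain
\[
\sup_{k\geqslant0}\mu_k(u)\leqslant Cr\sup_{k\geqslant0}\mu_k(\nabla u).
\]
Apply this to $f$ and to its two first derivatives.
To conclude, note that $\mu_k(f)\to|f(x)|$ and $\mu_k(\nabla f)\to|\nabla f(x)|$, and
that each square lies in a concentric disc of comparable area and of radius at most
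$6r$.
\end{proof}

\end{document}
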